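\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rad}{\hat{\mathcal{R}}_K}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Bounding the generalization risk of surrogate markets by reflection}
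\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the generalization bound of Zhang, Guo, Wang, and Ye for surrogate markets of CES, Cobb-Douglas, Leontief, and linear consumers. In all four classes, the share of wealth spent on a good is an average of indicators of orthants in the relative prices. L\'evy's reflection argument, applied once per relative price, then controls every surrogate market at once. With $n$ goods and $K$ samples, the complexity term is $\sqrt{6n^3/K}$. No bounds on log-prices, coefficients, or elasticities are needed.
\end{abstract}

\section{Introduction}

A model of demand is useful for pricing and allocation only if it remains accurate at prices that have not been observed. \citet{zhang2026} fit aggregate demand by a surrogate market of artificial consumers, which they call \emph{androids}. Their Constructive Rationalization Method (CRM) keeps adding androids while the fit improves, so the final model may have more parameters than there are observations. Their main guarantee, Theorem~5.1, bounds the risk at unseen prices independently of the number of androids. We ask: \textbf{Is there one elementary property of the androids that accounts for this guarantee?}

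\subsection{Motivation and our approach}

After a standard reduction to Rademacher complexity, the original proof has three parts. The smooth classes are handled by a Lipschitz estimate for the softmax, a passage from Rademacher to Gaussian averages, the Sudakov-Fernique inequality, and a matrix norm calculation. The linear class is discontinuous, and is handled by counting the regions of a hyperplane arrangement and applying Massart's lemma. A concentration argument then combines the classes.

We replace these three parts by two observations. First, a linear android buys good $j$ when each of the $n-1$ relative prices $p_i/p_j$ passes a threshold, and a smooth android is an average of such threshold rules. Second, once the samples are sorted by $p_i/p_j$, a threshold merely truncates a sum of random signs. By reflection, the freedom to truncate at most doubles a tail probability. There are $n-1$ thresholds and two orientations, so the total cost is a factor $2^n$, whatever the sample size.

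\subsection{Contributions}

We prove the generalization bound in a stronger form (Theorem~\ref{thm.main}), with explicit constants and without the boundedness assumption. The only external result in its proof is the textbook Rademacher bound for bounded losses, from which the original proof also starts. The same lemmas cover linear wealth, at the cost of a factor $\sqrt n$ in place of $n$ (Corollary~\ref{cor.linear}).

The proof also removes a logarithm. For the linear class, \citet[Appendix~C]{zhang2026} bound the Rademacher complexity by $\sqrt{2n\ln(e(n-1)K/2)/K}$. This is better than our estimate in $n$, but it exceeds the rate $K^{-1/2}$ stated in their theorem by a factor $\sqrt{\ln K}$. Reflection gives the stated rate.

\section{Related literature}

The tools used here are classical. Our contribution is to combine them for this problem.

\subsection{Demand as discrete choice}

The representation of the softmax as the law of a randomly perturbed maximizer underlies the logit model \citep{mcfadden1974}, and is known as the Gumbel-max trick or the exponential race. \citet{anderson1987} used it to derive CES demand from discrete choice. It is also standard in that literature to read a choice probability as the probability of an orthant. Lemma~\ref{lem.orthant} records these facts in the form we need.

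\subsection{Rademacher bounds and maximal inequalities}

The reduction from a loss to a vector-valued class is due to \citet{maurer2016}. We reproduce his argument, which is especially short for the $\ell_\infty$ norm. For mixtures of softmax models, one usually continues by contracting the softmax and bounding the parameters; see, e.g., \citet{aouad2022}. This would remove the Gaussian comparison from the original proof. It would keep the parameter bounds, the separate count for linear androids, the union step, and the logarithm.

Maximal inequalities for multi-indexed sums appear in \citet{wichura1969}, and for the multiparameter form of L\'evy's inequality see \citet{paranjape1973}. Lemma~\ref{lem.reflection} is that inequality followed by an exponential moment bound, and we prove it in full. The resulting rate $\sqrt{d/K}$ for orthants in $\real^d$ is well known. It is usually derived by chaining \citep{dudley1978,heinrich2001,aistleitner2011}; see \citet{suzuki2026} for recent work along those lines.

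\section{Preliminaries}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ with $n\ge2$. We write $\Delta_n$ for the probability simplex, $\cP$ for its points with positive coordinates, $e_j$ for the $j$-th unit vector, and $\ind_A$ for the indicator of $A$. The variables $\eps_k$ and the coordinates of $\xi_k\in\{\pm1\}^n$ are independent uniform signs.

\subsection{Problem setting}

The real market is described by its expenditure share, an arbitrary measurable map $g:\cP\to\Delta_n$. We observe $g$ at prices $p_1,\dots,p_K$ drawn independently from a distribution $\tau$ on $\cP$. The $i$-th coordinate of the sample $p_k$ is $p_{k,i}$, and that of a generic price $p$ is $p_i$. A predictor $h:\cP\to\Delta_n$ has generalization risk and empirical risk
\[
R(h)=\ex_{p\sim\tau}\|h(p)-g(p)\|_\infty,
\qquad
L(h)=\frac1K\sum_{k=1}^K\|h(p_k)-g(p_k)\|_\infty .
\]

\subsection{Expenditure shares}

The universe $\cH$ consists of the androids in Example~1 of \citet{zhang2026}. A \emph{smooth} android has shares
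\begin{equation}\label{eq.smooth}
\gamma_j(p)=\frac{e^{y_j}p_j^{-\sigma}}{\sum_{i=1}^n e^{y_i}p_i^{-\sigma}},
\qquad y\in\real^n,\quad \sigma\ge-1 .
\end{equation}
This covers the CES ($\sigma>-1$), Cobb-Douglas ($\sigma=0$), and Leontief ($\sigma=-1$) classes. A \emph{linear} android has shares
\begin{equation}\label{eq.linear}
\gamma(p)=e_{j^*},\qquad j^*\in\arg\max_{j\in[n]}\{y_j-\ln p_j\},\qquad y\in\real^n .
\end{equation}
Each linear android breaks ties by a priority order on the goods, such as lowest index first. The original paper leaves its deterministic rule unspecified. Appendix~\ref{sec.ties} shows that its bound also holds for any other rule that depends on $y$ only through its position relative to the tie hyperplanes, as the original count presupposes.

With constant wealth, a surrogate market has shares $h=\int\gamma\,\mathrm d\omega(\gamma)$, where the probability measure $\omega$ distributes wealth over $\cH$. These predictors form $\conv(\cH)$.\footnote{By the law of large numbers, the suprema in this paper are unchanged when restricted to finite mixtures. Those have a Borel parameterization, so the suprema are universally measurable.} With linear wealth, the shares are
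\begin{equation}\label{eq.wealth}
h(p)=\sum_{t=1}^T\inner{p}{b_t}\,\gamma^{(t)}(p),
\qquad \gamma^{(t)}\in\cH,\quad b_t\in\real^n_+,\quad \sum_{t=1}^Tb_t=(1,\dots,1).
\end{equation}

\section{Performance guarantees}

The following bound is uniform over surrogate markets, so it applies to the output of CRM at every iteration. The proofs are in Appendix~\ref{sec.proof}.

\begin{theorem}[Generalization bound]\label{thm.main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\conv(\cH)$ satisfy
\begin{equation}\label{eq.main}
R(h)\le L(h)+\sqrt{\frac{6n^3}{K}}+\sqrt{\frac{\ln(1/\delta)}{2K}} .
\end{equation}
\end{theorem}

Theorem~5.1 of \citet{zhang2026} concerns a union of $\bar f$ of these classes. It assumes $\|y\|_2\le D_y$, $\sigma\le D_\sigma$, and $\|\ln p_k\|_2\le D_p$, and states that, with the same probability,
\begin{equation}\label{eq.original}
R(h)\le L(h)+2\sqrt2\left(\frac{\poly(n,D_\sigma,D_y,D_p)}{\sqrt K}+\sqrt{\frac{2\ln\bar f}{K}}\right)+6\sqrt{\frac{\ln(2/\delta)}{2K}} .
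\end{equation}
Such a union is a subset of $\cH$, and $\sqrt{6n^3}\le2\sqrt2\,n^2$. Hence \eqref{eq.main} implies \eqref{eq.original} with $\poly=n^2$.

\begin{corollary}[Generalization bound with linear wealth]\label{cor.linear}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all predictors \eqref{eq.wealth}, for all $T$, satisfy
\[
R(h)\le L(h)+\sqrt{\frac{6n^4}{K}}+\sqrt{\frac{\ln(1/\delta)}{2K}} .
\]
\end{corollary}

\section{Conclusion}

Surrogate markets built from these four classes generalize because each expenditure share averages threshold rules in $n-1$ relative prices. The coefficients and the elasticity only determine where the thresholds lie and which way they point, which explains their absence from the bound. We treat the goods one at a time and do not claim that the dependence on $n$ is optimal.

\appendix

\section*{Roadmap of the appendix}

Appendix~\ref{sec.proof} contains the complete proofs of Theorem~\ref{thm.main} and Corollary~\ref{cor.linear}. Appendix~\ref{sec.ties} is needed only if ties are broken by something other than a priority order.

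\section{Proof of the performance guarantees}\label{sec.proof}

\subsection{Preliminaries}

\begin{fact}[{\citealp[Theorem~3.3]{mohri2018}}]\label{fact.rad}
Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $p_1,\dots,p_K$ be i.i.d.\ with law $\tau$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
\[
\ex_\tau f\le\frac1K\sum_kf(p_k)+\frac2K\,\ex\sup_{f'\in\mathcal F}\sum_k\eps_kf'(p_k)+\sqrt{\frac{\ln(1/\delta)}{2K}},
\]
where the last expectation is over both the signs and the sample.
\end{fact}

For a class $\cG$ of maps from $\cP$ to $\Delta_n$, put $\rad(\cG)=\frac1K\ex_\xi\sup_{h\in\cG}\sum_k\inner{\xi_k}{h(p_k)}$.

\begin{lemma}[Contraction, after \citealp{maurer2016}]\label{lem.contraction}
Suppose that $\rad(\cG)\le\rho$ for every sample. With probability at least $1-\delta$, all $h\in\cG$ satisfy $R(h)\le L(h)+2\rho+\sqrt{\ln(1/\delta)/(2K)}$.
\end{lemma}

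\begin{proof}
Fix the sample and an index $k$, and let $\ell_k(h)=\|h(p_k)-g(p_k)\|_\infty$. Every $u\in\real^n$ satisfies $u_j=\ex[\xi_{k,j}\inner{\xi_k}{u}]$, so $\|u\|_\infty\le\ex|\inner{\xi_k}{u}|$. Hence, for any bounded $F:\cG\to\real$,
\begin{align*}
\ex_{\eps_k}\sup_h\big[F(h)+\eps_k\ell_k(h)\big]
&=\tfrac12\sup_{h,h'}\big[F(h)+F(h')+\ell_k(h)-\ell_k(h')\big]\\
&\le\tfrac12\,\ex_{\xi_k}\sup_{h,h'}\big[F(h)+F(h')+|\inner{\xi_k}{h(p_k)-h'(p_k)}|\big]\\
&=\ex_{\xi_k}\sup_h\big[F(h)+\inner{\xi_k}{h(p_k)}\big].
\end{align*}
The last step drops the absolute value by symmetry in $h,h'$, and uses that $-\xi_k$ has the law of $\xi_k$. Apply this for $k=1,\dots,K$ in turn, conditioning on the other signs and letting $F$ be the sum of the other terms. We obtain $\ex_\eps\sup_h\sum_k\eps_k\ell_k(h)\le K\rho$. The loss lies in $[0,1]$, so Fact~\ref{fact.rad} applies.
\end{proof}

\subsection{Rademacher bounds}

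Fix a good $j$. An \emph{upper orthant} is a set
\[
A=\{p\in\cP:\ p_i/p_j\in I_i\ \text{ for all } i\ne j\},
\]
where each $I_i\subseteq(0,\infty)$ is upward closed. Thus $I_i$ is an open or closed half-line, possibly empty or all of $(0,\infty)$. A \emph{lower orthant} is defined likewise with downward closed sets. Let $\cO_j$ be the family of all upper and lower orthants.

\begin{lemma}[Shares are averages of orthant indicators]\label{lem.orthant}
For all $h\in\conv(\cH)$, $c\in\real^K$, and $p_1,\dots,p_K\in\cP$,
\[
\sum_kc_kh_j(p_k)\le\max_{A\in\cO_j}\sum_kc_k\ind_A(p_k).
\]
\end{lemma}

\begin{proof}
The left side is linear in $h$, so it suffices to show that the share $\gamma_j$ of each android is an average of indicators of sets in $\cO_j$.

A linear android buys $j$ exactly when $p_i/p_j\ge e^{y_i-y_j}$ for all $i\ne j$, with strict inequality if $i$ has priority over $j$. This is an upper orthant.

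For a smooth android, put $w_i=e^{y_i}p_i^{-\sigma}$, and let $E_1,\dots,E_n$ be independent exponential variables of mean one. Since $E_i/w_i$ is exponential with rate $w_i$,
\[
\pr\Big[\frac{E_j}{w_j}\le\frac{E_i}{w_i}\ \text{ for all } i\ne j\Big]
=\int_0^\infty w_je^{-s\sum_iw_i}\,\mathrm ds=\gamma_j(p).
\]
The event says that $(p_i/p_j)^\sigma\ge e^{y_i-y_j}E_j/E_i$ for all $i\ne j$. For fixed $E_1,\dots,E_n$, these conditions on $p$ define an upper orthant if $\sigma\ge0$ and a lower orthant if $\sigma<0$.
\end{proof}

\begin{lemma}[Reflection]\label{lem.reflection}
For all nonzero $a\in\real^K$ and all $p_1,\dots,p_K\in\cP$, the variable $Z=\max_{A\in\cO_j}\sum_k\eps_ka_k\ind_A(p_k)$ satisfies
\[
\ex Z\le\|a\|_2\sqrt{2n\ln2}.
\]
\end{lemma}

\begin{proof}
Take a finite set $V\subset\real^K$ and an ordering of $[K]$. Let $V'$ consist of all \emph{truncations} of vectors in $V$: keep the first $m$ entries in that ordering, for some $0\le m\le K$, and set the others to zero. We claim that, for every real $s$,
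\begin{equation}\label{eq.doubling}
\pr\Big[\max_{v\in V'}\inner{\eps}{v}\ge s\Big]\le2\,\pr\Big[\max_{v\in V}\inner{\eps}{v}\ge s\Big].
\end{equation}
Relabel so that the ordering is $1,\dots,K$, and enumerate $V$. Partition the event on the left according to the least $m$ for which some $v\in V$ has $\sum_{k\le m}\eps_kv_k\ge s$, and the first such $v$. The part indexed by $(m,v)$ depends only on $\eps_1,\dots,\eps_m$. Conditionally on it, $\sum_{k>m}\eps_kv_k$ is symmetric, hence nonnegative with probability at least $\frac12$. In that case $\inner{\eps}{v}\ge s$. Summing over the parts proves \eqref{eq.doubling}.

Now start from $V=\{a\}$ and truncate once for each $i\ne j$, ordering the samples by decreasing $p_{k,i}/p_{k,j}$. An upward closed $I_i$ selects an initial segment of this ordering. The final set therefore contains $(a_k\ind_A(p_k))_{k\in[K]}$ for every upper orthant $A$. The reversed orderings do the same for lower orthants. Using \eqref{eq.doubling} $n-1$ times for each orientation and adding gives
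\[
\pr[Z\ge s]\le2^n\,\pr[\inner{\eps}{a}\ge s]\qquad\text{for all } s\in\real .
\]
For $\lambda>0$, integrate against $\lambda e^{\lambda s}\,\mathrm ds$ and use Jensen's inequality:
\[
e^{\lambda\ex Z}\le\ex e^{\lambda Z}\le2^n\prod_k\cosh(\lambda a_k)\le2^ne^{\lambda^2\|a\|_2^2/2}.
\]
Take logarithms and set $\lambda=\sqrt{2n\ln2}/\|a\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

\begin{proof}
Apply Lemma~\ref{lem.orthant} to each good, and then Lemma~\ref{lem.reflection} with $a=(1,\dots,1)$:
\begin{equation}\label{eq.sum}
K\,\rad(\conv(\cH))\le\sum_{j=1}^n\ex_\xi\max_{A\in\cO_j}\sum_k\xi_{k,j}\ind_A(p_k)\le n\sqrt{2nK\ln2}.
\end{equation}
Since $8\ln2<6$, Lemma~\ref{lem.contraction} gives \eqref{eq.main}.
\end{proof}

\subsection{Generalization risk under linear wealth}

\begin{proof}[Proof of Corollary~\ref{cor.linear}]
Let $\cG$ be the class of predictors \eqref{eq.wealth}. Following \citet{zhang2026}, write $h(p)=\sum_ip_ih^{(i)}(p)$, where $h^{(i)}=\sum_tb_{t,i}\gamma^{(t)}\in\conv(\cH)$. For each pair $(i,j)$, apply Lemma~\ref{lem.orthant} to $h^{(i)}$ and Lemma~\ref{lem.reflection} with $a_k=p_{k,i}$. By the Cauchy-Schwarz inequality and $\|p_k\|_2\le1$,
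\[
K\,\rad(\cG)\le n\sqrt{2n\ln2}\,\sum_{i=1}^n\Big(\sum_kp_{k,i}^2\Big)^{1/2}\le n\sqrt{2n\ln2}\,\sqrt{nK}.
\]
Lemma~\ref{lem.contraction} finishes the proof.
\end{proof}

\section{Other tie-breaking rules}\label{sec.ties}

Under a rule that is not a priority order, the prices at which a linear android buys $j$ need not form an orthant. The following short form of chaining covers that case. It iterates the union estimate used by \citet{zhang2026}, which we rederive.

\begin{proposition}\label{prop.ties}
Suppose that $j^*$ in \eqref{eq.linear} is a fixed Borel function of $p$ and of the ranking, with ties, of the numbers $y_j-\ln p_j$. Then Theorem~\ref{thm.main} holds with the additional term $6n^2\sqrt{\ln(2n)/K}$. In particular, \eqref{eq.original} holds with $\poly=3n^3$.
\end{proposition}

\begin{proof}
Let $d=\binom n2$ and $N=(8d)^d$, so that $\ln N\le n^2\ln(2n)$. Call $f:\real^n\to[0,1]$ a \emph{sign function} if, for some thresholds $c_{il}$, it depends only on the signs ($-$, $0$, or $+$) of the $d$ numbers $y_i-y_l-c_{il}$, $i<l$. For real $x>0$, let $r(x)$ be the supremum of $\ex\max\{0,\max_y\sum_k\eps_kf_k(y)\}$ over lists of at most $x$ sign functions. Then $r(x)=0$ for $x<1$.

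Fix such a list. For each pair $i<l$, sort its thresholds and cut the real line at every $q$-th one, where $q=\lfloor x/(4d)\rfloor+1$. This gives fewer than $8d$ pieces, counting both cut points and open intervals. Each open interval contains at most $x/(4d)$ of these thresholds. Recording the piece that contains each $y_i-y_l$ partitions $\real^n$ into fewer than $N$ cells. On a cell $C$, all but at most $x/4$ of the $f_k$ are constant. The constant ones contribute mean zero, so $Z_C=\max_{y\in C}\sum_k\eps_kf_k(y)$ has mean at most $r(x/4)$.

We use the bounded differences inequality in exponential form \citep[proof of Theorem~6.2]{boucheron2013}. It says that if a function $Y$ of $m$ independent variables changes by at most $2$ when one variable changes, then $\ex e^{\lambda(Y-\ex Y)}\le e^{\lambda^2m/2}$ for $\lambda>0$. Thus
\[
\exp\big(\lambda\,\ex\max\{0,\max_CZ_C\}\big)\le1+\sum_C\ex e^{\lambda Z_C}\le Ne^{\lambda r(x/4)+\lambda^2x/2}.
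\]
Optimizing $\lambda$ gives $r(x)\le r(x/4)+\sqrt{2x\ln N}$. Summing the geometric series yields $r(K)\le2n\sqrt{2K\ln(2n)}$.

The share of good $j$ for a linear android at $p_k$ is a sign function of $y$. The smooth androids are still covered by the orthant maximum, which is nonnegative because $\emptyset\in\cO_j$. Hence \eqref{eq.sum} remains valid after adding $r(K)$ for each good. By Lemma~\ref{lem.contraction}, the risk bound increases by at most $2n\,r(K)/K\le6n^2\sqrt{\ln(2n)/K}$.
\end{proof}

\begin{remark}
Some restriction on tie-breaking is necessary, even for \eqref{eq.original}. Let $n=3$ and $g\equiv e_1$, and let $\tau$ be uniform on the prices $(u,u,1-2u)$ with $\frac14\le u\le\frac13$. Every linear android with $y=(0,0,-s)$, $s\in[1,2]$, finds goods $1$ and $2$ tied for best at all these prices. A rule that may depend arbitrarily on $y$ can read $s$ as the code of a finite set of prices, and choose good $1$ exactly on that set. For every sample, some android then has $L=0$ and $R=1$.
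\end{remark}

\end{document}
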